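# Linear covariance structures under which Geisser's information statistic has an exact null distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

Geisser's information statistic is Hotelling's $T^2$ with the sample covariance matrix replaced by a structured estimator. Under a uniform-block covariance structure its null distribution contains no unknown parameter, even when the dimension exceeds the sample size. We determine all linear covariance structures for which the null distribution is parameter-free, for normal data and the restricted maximum likelihood estimator. For any fixed number of populations, it is parameter-free at infinitely many sample sizes if and only if a group of linear transformations acts transitively on the structure. Equivalently, the structure is built from a sequence of regressions with spherical errors. For these structures, the test is exact as soon as the error degrees of freedom exceed the largest number of coefficients in one regression. If the covariance matrix is instead estimated by least squares, the corresponding structures containing the identity are exactly the Jordan algebras. As an application, we identify the patterns of zero off-diagonal blocks that can be imposed on a uniform-block matrix without losing exactness.

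## 1. Introduction

A linear covariance structure restricts a covariance matrix to a known linear space (Anderson, 1973). Exact tests have been derived for a succession of such structures, including the unrestricted one (Hotelling, 1931), intraclass and compound symmetry (Wilks, 1946; Votaw, 1948), and circular symmetry (Olkin and Press, 1969). Geisser (1963) proposed a structured version of $T^2$ for matrices with uniform blocks. Yang, Chen and Wang (2023) established its null distribution for any number of blocks and populations. That distribution is free of the covariance parameters and remains available in high dimensions.

For a general linear structure the same statistic is easy to define, but it is calibrated by approximations such as that of Kenward and Roger (1997). This raises a question: for which structures is the statistic exact?

Earlier work supplies sufficient conditions. Exact distribution theories exist for group symmetry models (Andersson, 1975), Jordan algebras (Jensen, 1988) and homogeneous cones (Andersson and Wojnar, 2004). Each rests on a transitive group.

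The converse results that we know concern other properties. Seely (1971) and Szatrowski (1980) relate Jordan algebras to completeness and to explicit linear estimators. Letac and Massam (2007) and Draisma, Kuhnt and Zwiernik (2013) describe the graphical models that carry a transitive group. Closest in spirit, Tamano (2026) characterizes the polynomials of an unrestricted covariance matrix whose plug-in ratio is a pivot. To our knowledge, a transitive group has not previously been deduced from the exactness of a mean test. The difficulty is that the group must be recovered from the distribution of one scalar statistic.

This paper makes three contributions, all for normal data.

1. With the restricted maximum likelihood estimator, Geisser's statistic is exact at infinitely many sample sizes if and only if the structure carries a transitive group. These structures have an explicit recursive form. The linear space is arbitrary.
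2. For each of them, we give the estimator, a sufficient sample size and the null distribution of the likelihood ratio test (LRT) for means.
3. With the least squares estimator, the class shrinks to the Jordan algebras, among structures containing the identity.

The main result is the "only if" part of the first statement.

Section 2 introduces recursive structures, Section 3 states the theorems, Section 4 gives examples, and Section 5 discusses their scope. Technical proofs are in the Appendix.

Throughout, $\mathbb S^p$ is the space of symmetric $p\times p$ matrices. We write $\langle X,Y\rangle=\operatorname{tr}(X^\top Y)$, with norm $\|\cdot\|$, and $x\odot y=xy^\top+yx^\top$. The symbol $\oplus$ denotes a block-diagonal sum. A matrix is *scalar* if it is a multiple of the identity.

## 2. Linear structure and recursive structure

**Definition 1 (linear and homogeneous structures).** A *structure* is a linear subspace $\mathcal L\subset\mathbb S^p$ whose set $\mathcal L_+$ of positive definite members is nonempty. For invertible $T$, the structures $\mathcal L$ and $T\mathcal LT^\top$ are *congruent*. We call $\mathcal L$ *homogeneous* if the group $\{T:T\mathcal LT^\top=\mathcal L\}$ is transitive on $\mathcal L_+$.

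For $\Sigma\in\mathcal L_+$, put $\mathcal L_\Sigma=\Sigma^{-1/2}\mathcal L\Sigma^{-1/2}$. Let $\mathfrak A(\mathcal L)$ be the associative algebra generated by $\mathcal L$.

**Definition 2 (extension, tower and recursive structure).** Let $I_r\in\mathcal F\subset\mathbb S^r$. Let $\mathcal V\subset\mathbb R^{r\times m}$ be a subspace such that $\mathcal F\mathcal V\subset\mathcal V$ and $v^\top v$ is scalar for every $v\in\mathcal V$. The *extension* of $\mathcal F$ by the *layer* $(\mathcal V,m)$ is
$$\left\{\begin{pmatrix}A&v\\ v^\top&bI_m\end{pmatrix}:A\in\mathcal F,\ v\in\mathcal V,\ b\in\mathbb R\right\}.$$
A *tower* with *core* $\mathcal F$ is obtained from $\mathcal F$ by finitely many extensions, possibly none. A structure is *recursive* if it is congruent to a tower with empty core ($r=0$).

**Remark 1 (relation to homogeneous cones).** This is a matrix form of the inductive construction of homogeneous cones (Vinberg, 1963; Rothaus, 1966; Ishi, 2015). Parts (3) and (4) of the next lemma are standard in that theory.

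**Lemma 1 (properties of towers).** Let $\mathcal L$ be a tower with core $\mathcal F$ and layers $(\mathcal V_l,m_l)$.

1. There are subspaces $\mathcal W$ and $\mathcal B$, with $\mathcal F\mathcal W\subset\mathcal W$, such that $\mathcal L$ consists of all $\begin{pmatrix}A&v\\ v^\top&B\end{pmatrix}$ with $A\in\mathcal F$, $v\in\mathcal W$ and $B\in\mathcal B$.
2. For $\Sigma\in\mathcal F_+$, $\mathcal L_{\Sigma\oplus I}$ is the tower with core $\mathcal F_\Sigma$ and the same layers. Every structure that contains $I$ and is congruent to $\mathcal F$ is the core of a tower congruent to $\mathcal L$.
3. Every member with $A=0$ equals $t+t^\top$ for some $t$ such that $tX+Xt^\top\in\mathcal L$ for all $X\in\mathcal L$.
4. If $r=0$, a subgroup of the invertible elements of $\mathfrak A(\mathcal L)$ acts transitively on $\mathcal L_+$. A recursive structure containing $I$ is orthogonally congruent to a tower with empty core.

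*Proof.* Each intermediate structure contains $\mathcal F\oplus0$, and hence $I_r\oplus0$. So each $\mathcal V_l$ splits into its core rows and its other rows, which gives (1).

The matrix $\Sigma^{-1/2}\oplus I$ is a polynomial in $\Sigma\oplus I$. It therefore preserves each $\mathcal V_l$, and the transformed intermediate structures lie in the algebras of the original ones. If $I\in T\mathcal FT^\top$, then $T\Sigma^{1/2}$ is orthogonal for $\Sigma=T^{-1}T^{-\top}$. Orthogonal changes of the core coordinates map towers to towers. This proves (2).

For $\beta\in\mathcal V$ and $\sigma>0$, the matrix $\begin{pmatrix}I&0\\ \beta^\top&\sigma I\end{pmatrix}$ preserves an extension and lies in its algebra. So does $T\oplus I$ whenever $T\in\mathfrak A(\mathcal F)$ preserves $\mathcal F$. Differentiating at $(\beta,\sigma)=(0,1)$ gives (3). Block Cholesky factorization, with $\beta=A^{-1}v$, gives transitivity by induction.

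Finally, suppose that $I\in\mathcal L'$ and $T\mathcal L'T^\top=\mathcal L$. Write $TT^\top=T_1T_1^\top$ with $T_1$ preserving $\mathcal L$. Then $T_1^{-1}T$ is orthogonal. ∎

**Definition 3 (multiplicity and atom).** The *multiplicity* $m$ of a structure $\mathcal F$ is the smallest nullity of its singular positive semidefinite members, the zero matrix included. An *atom* is a positive semidefinite member of rank $m$. We call $\mathcal F\subset\mathbb S^{q+m}$ *adapted* if it contains $I$ and $c=0_q\oplus I_m$.

**Lemma 2 (properties of atoms).**

1. The largest eigenvalue of every member of $\mathcal F_\Sigma$ has multiplicity at least $m$. Hence a nonzero positive semidefinite member has rank at least $m$, and every atom of $\mathcal F_\Sigma$ is a multiple of an orthogonal projection.
2. If $\mathcal F$ is adapted and $X=\begin{pmatrix}Y&v\\ v^\top&B\end{pmatrix}\in\mathcal F$, then $B$ and all $v^\top Y^jv$, $j\ge0$, are scalar.

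*Proof.* For (1), consider $\lambda_{\max}(X)I-X$.

For (2), take $\lambda$ large and let $s$ be the least eigenvalue of $\lambda I-B-v^\top(\lambda I-Y)^{-1}v$. Then $\lambda I-X-sc$ is singular and positive semidefinite, and its nullity is the multiplicity of $s$. So the Schur complement is scalar. Expand it in powers of $1/\lambda$. ∎

## 3. Hypothesis testing under linear covariance structures

We observe independent samples from $N_p(\mu^{(j)},\Sigma)$, of sizes $n^{(j)}$ for $j=1,\dots,M$, with unknown $\Sigma\in\mathcal L_+$. Put $n=\sum_jn^{(j)}$ and $\nu=n-M$. Let $S$ be the pooled sample covariance matrix.

**Scenario 1 (one population).** We test $\mu^{(1)}=\mu_0$. Put $h=1$ and $W_0=n(\bar X-\mu_0)(\bar X-\mu_0)^\top$.

**Scenario 2 (several populations).** We test $\mu^{(1)}=\dots=\mu^{(M)}$. Put $h=M-1$ and $W_0=\sum_jn^{(j)}(\bar X^{(j)}-\bar X)(\bar X^{(j)}-\bar X)^\top$.

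Under either null hypothesis, $\nu S$ and $W_0$ are independent Wishart matrices with scale $\Sigma$ and with $\nu$ and $h$ degrees of freedom.

**Maximum likelihood estimator.** The restricted maximum likelihood estimator $\widehat\Sigma=\widehat\Sigma(S)$ attains
$$F(S)=\min_{\Sigma\in\mathcal L_+}\{\log\det\Sigma+\operatorname{tr}(\Sigma^{-1}S)\}.$$
It differs from the maximum likelihood estimator only by the factor $n/\nu$. For positive definite $S$ the minimum is attained. The function $F$ is concave, and the inverse of each minimizer is a supergradient. So $\widehat\Sigma$ is almost surely unique when $\nu\ge p$.

Geisser's information statistic is
$$G=\operatorname{tr}(\widehat\Sigma^{-1}W_0).$$
A statistic is *exact* if its null distribution is the same for all $\Sigma\in\mathcal L_+$.

### 3.1 Classification of the structures

**Theorem 1 (exactness of Geisser's information statistic).** Let $\mathcal L$ be any structure, and fix $M\ge1$. The following are equivalent.

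- (a) $G$ is exact for infinitely many $\nu$.
- (b) $G$ is exact for every $\nu\ge p$.
- (c) $\mathcal L$ is homogeneous.
- (d) $\mathcal L$ is recursive.

If these conditions fail, there are two members of $\mathcal L_+$ under which the null distributions of $G$ differ for every sufficiently large $\nu$.

The complete proof is in the Appendix. To pass from (a) to (d), we first extract geometric invariants of $\mathcal L_\Sigma$ from the moments of $G$. We then show that a core without an atom would make a certain fixed density singular at a continuum of points. Finally, we continue the invariants along the line through an atom into the indefinite matrices. Their poles must cancel, and this forces the core to split off a layer.

### 3.2 Null distributions under recursive structures

Put a recursive structure in tower form, and let $k_l=\dim\mathcal V_l$. Write $x^{[l]}$ for the coordinates of layer $l$ and $x^{[<l]}$ for the earlier ones. The centered model is then
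$$x^{[l]}\mid x^{[<l]}\sim N_{m_l}\big(\beta_l^\top x^{[<l]},\ \psi_lI\big),\qquad\beta_l\in\mathcal V_l,\quad\psi_l>0,\tag{1}$$
with no further restriction on the parameters.

**Theorem 2 (tests under recursive structures).** Let $\mathcal L$ be recursive and $\nu>\max_lk_l$. Then $\widehat\Sigma$ exists, is almost surely unique, and is obtained by least squares in each regression of (1). The statistic $G$ is exact. In both scenarios, the LRT statistic $\Lambda$ has the null distribution
$$\Lambda^{2/n}\sim\prod_lB_l^{m_l},\qquad B_l\sim\operatorname{Beta}\Big(\frac{m_l\nu-k_l}2,\frac{m_lh}2\Big)\ \text{independent}.$$

**Remark 2 (high dimensionality).** The condition on $\nu$ does not involve $p$. For a uniform-block structure with $K$ blocks it reads $\nu\ge K$.

### 3.3 The least squares estimator

Under a uniform-block structure, $\widehat\Sigma$ averages the entries of $S$ that have equal population values. A second generalization is therefore the orthogonal projection $\widetilde\Sigma$ of $S$ onto $\mathcal L$. Put $\widetilde G=\operatorname{tr}(\widetilde\Sigma^{-1}W_0)$ if $\widetilde\Sigma$ is positive definite, and $\widetilde G=0$ otherwise.

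**Theorem 3 (exactness with the least squares estimator).** Let $I\in\mathcal L$ and fix $M\ge1$. Then $\widetilde G$ is exact for infinitely many $\nu$ if and only if $\mathcal L$ is a Jordan algebra, that is, $X^2\in\mathcal L$ for all $X\in\mathcal L$.

This result is much easier than Theorem 1. Its proof reduces exactness to the efficiency of least squares, whose link with Jordan algebras goes back to Seely (1971).

## 4. Examples

### 4.1 Uniform blocks with prescribed zeros

Consider matrices with diagonal blocks $a_kI_{p_k}+b_{kk}\mathbf 1\mathbf 1^\top$ and off-diagonal blocks $b_{kk'}\mathbf 1\mathbf 1^\top$, where all $p_k\ge2$. Given a graph on the $K$ blocks, require $b_{kk'}=0$ for distinct nonadjacent blocks.

**Corollary 1 (zero off-diagonal blocks).** If the graph has no induced path or cycle on four vertices, $G$ is exact for all $\nu\ge K$, whatever the block sizes. Otherwise $G$ fails to be exact for every sufficiently large $\nu$.

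*Proof.* Passing to within-block contrasts and block means gives the structure $\bigoplus_ka_kI_{p_k-1}\oplus\Xi$. Here $\Xi\in\mathbb S^K$ is restricted only by the zeros of the graph.

A connected graph without the two forbidden subgraphs has a vertex adjacent to all others (Wolk, 1962). Removing such vertices one at a time exhibits a tower with all $k_l<K$, so Theorem 2 applies.

Conversely, $G$ is the sum of $K$ exact statistics and an independent Geisser statistic for $\Xi$. Dividing Laplace transforms shows that the last one is exact whenever $G$ is. If this happens for infinitely many $\nu$, Theorem 1 shows that the cone of positive definite $\Xi$ is homogeneous. By Ishi (2013), that cone is homogeneous only for graphs without the two forbidden subgraphs; see also Tunçel and Vandenberghe (2023). ∎

For example, one block may be correlated with all the others while the others are mutually uncorrelated. For $K\ge3$ this structure is not a Jordan algebra. It is exact for $G$, but not for $\widetilde G$ at large $\nu$.

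### 4.2 Commuting variance components

Suppose that $I\in\mathcal L$ and that the members of $\mathcal L$ commute. A commutative tower has all $\mathcal V_l=0$. By Lemma 1(4), the conditions of Theorem 1 hold if and only if $\mathcal L$ is spanned by mutually orthogonal projections. Thus the structure $aI+b\bigoplus_k\mathbf 1_{p_k}\mathbf 1_{p_k}^\top$, with all $p_k\ge2$, satisfies them if and only if the block sizes are equal.

## 5. Discussion

For Geisser's statistic, invariance is necessary as well as sufficient for exactness at infinitely many sample sizes. Uniform-block matrices belong to the family generated by Definition 2, and no linear structure outside this family has the property.

Theorem 1 concerns one statistic and does not exclude other exact tests. The unrestricted $T^2$, for instance, is always exact when $\nu\ge p$. We have not determined whether exactness of $G$ at a single sample size forces homogeneity. The corresponding converse for likelihood ratio statistics is also left open.

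## Appendix. Technical proofs

### A.1 Invariants determined by the null distribution

Let $e_1,\dots,e_d$ be an orthonormal basis of $\mathcal L_\Sigma$, and let $U$ be standard Gaussian in $\mathcal L_\Sigma$. Define
$$\iota_1=\Big\|\sum_ie_i^2\Big\|^2,\qquad \iota_2=\sum_{i,j,l}\{\operatorname{tr}(e_ie_je_l)\}^2,\qquad\iota_3=\mathrm E\operatorname{tr}U^4.$$
Let $\Theta=z^\top U_0z$, where $z$ and $U_0$ are independent and uniform on the unit spheres of $\mathbb R^p$ and $\mathcal L_\Sigma$.

**Condition (E).** The numbers $\iota_1,\iota_2,\iota_3$ and the law of $\Theta$ do not depend on $\Sigma\in\mathcal L_+$.

This condition is invariant under congruence.

**Lemma 3 (moments of $G$).** Let $M=1$. If (E) fails, there are two members of $\mathcal L_+$ under which the null laws of $G$ differ for all large $\nu$.

*Proof.* Transform the data by $\Sigma^{-1/2}$, so that the structure is $\mathcal L_\Sigma$ and the true covariance matrix is $I$. Put $D=\widehat\Sigma^{-1}-I$. Then $G=z^\top(I+D)z$, where in this proof $z\sim N_p(0,I)$ is independent of $S$. For small $\tau$,
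$$(1-\tau)^{-p/2}\,\mathrm E\big[e^{-\tau G/\{2(1-\tau)\}}\mid S\big]=\det(I+\tau D)^{-1/2}=\mathrm E\big[e^{-\tau z^\top Dz/2}\mid S\big].$$
Hence $\mathrm E(z^\top Dz)^j$ is a fixed linear combination of moments of $G$.

Optimizing the scale gives $\operatorname{tr}(\widehat\Sigma^{-1}S)=p$, so $\|\widehat\Sigma^{-1}\|\le p\|S^{-1}\|$. Each moment of $\|S^{-1}\|$ is bounded for large $\nu$. Also $\widehat\Sigma$ is analytic near $S=I$, where the minimum is unique and nondegenerate. Taylor remainders of order $j$ in $\Delta=S-I$ therefore have expectation $O(\nu^{-j/2})$.

Let $P$ be the orthogonal projection onto $\mathcal L_\Sigma$. Put $\Delta_1=P\Delta$, $\Delta_2=\Delta-\Delta_1$ and $R=P(\Delta_1\Delta_2+\Delta_2\Delta_1)$. The likelihood equation gives
$$\widehat\Sigma=I+\Delta_1-R+O(\|\Delta\|^3),\qquad D=-\Delta_1+\Delta_1^2+R+O(\|\Delta\|^3).$$
The matrix $\sqrt{\nu/2}\,\Delta$ converges, with all moments, to a standard Gaussian element of $\mathbb S^p$. For symmetric $A_1,A_2,A_3$ we have $\mathrm E\prod_i\langle\Delta,A_i\rangle=8\operatorname{tr}(A_1A_2A_3)/\nu^2$. Below, "const" depends only on $p$ and $d$.

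**Step 1: even moments.** We have $\nu^j\mathrm E(z^\top Dz)^{2j}\to2^j\mathrm E(z^\top Uz)^{2j}$. These limits determine the law of the bounded symmetric variable $\Theta$. Since $I\in\mathcal L_\Sigma$, Gaussian integration by parts gives $\mathrm E(\operatorname{tr}U\operatorname{tr}U^3)=3d$. Hence $\mathrm E(z^\top Uz)^4=48\iota_3+\text{const}$.

**Step 2: third moment.** The term involving $R$ has mean zero in the limit, so
$$\nu^2\mathrm E(z^\top Dz)^3\to-8\,\mathrm E\operatorname{tr}\{P(zz^\top)\}^3+12\,\mathrm E\{(z^\top Uz)^2z^\top U^2z\}=-64\iota_2+96\iota_3+\text{const}.$$

**Step 3: first moment.** The identity $\operatorname{tr}(\widehat\Sigma^{-1}S)=p$ gives $\mathrm E\operatorname{tr}D=-\mathrm E\langle D,\Delta\rangle$. The Taylor terms of $F(I+\Delta)$ of degrees two to four are
$$F_2=-\tfrac12\|\Delta_1\|^2,\qquad F_3=\operatorname{tr}\big(\tfrac13\Delta_1^3+\Delta_1^2\Delta_2\big),\qquad F_4=-\operatorname{tr}\big(\tfrac14\Delta_1^4+\Delta_1^3\Delta_2\big)-\tfrac12\|R\|^2.$$
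Since $\nabla F=\widehat\Sigma^{-1}$, we have $\langle D,\Delta\rangle=2F_2+3F_3+4F_4+O(\|\Delta\|^5)$.

Put $\iota_0=\frac14\sum_{i,j}\|(1-P)(e_ie_j+e_je_i)\|^2$. Then
$$\nu\mathrm EF_2=-d,\qquad\nu^2\mathrm EF_3=\tfrac83\iota_2+8\iota_0,\qquad\nu^2\mathrm EF_4\to-\iota_3-8\iota_0.$$
Therefore $\nu^2(\mathrm E\operatorname{tr}D-2d/\nu)\to4(\iota_3-2\iota_2+2\iota_0)$.

Wick's formula gives $\iota_3=\iota_1+2\iota_2+2\iota_0$. So the limits in Steps 1–3 determine every quantity in (E). ∎

In Lemmas 4–7, $\mathcal F$ is the nonempty core of a tower $\mathcal L$ satisfying (E), and $m$ is the multiplicity of $\mathcal F$. By Lemma 1(2), we may replace $\mathcal F$ by any congruent structure containing $I$. We do not assume that $\mathcal F$ itself satisfies (E).

### A.2 Existence of an atom

**Lemma 4 (atoms in the core).** The core $\mathcal F$ contains an atom.

*Proof.* Suppose that it does not.

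**Step 1: a moving maximum.** Choose a positive semidefinite $\Sigma_0\in\mathcal F$ of nullity $m$. Let $c\in\mathfrak A(\mathcal F)$ be the projection onto its kernel, and put $\Sigma_t=\Sigma_0+tI$. Let $\lambda_t$ be the maximum of $\lambda(A):=\lambda_{\max}(A)$ over the unit sphere of $\mathcal F_{\Sigma_t}$.

By Lemma 2(1) and the absence of atoms, $\lambda_t<m^{-1/2}$. Since $t\Sigma_t^{-1}\in\mathcal F_{\Sigma_t}$ tends to $c$, we have $\lambda_t\to m^{-1/2}$ as $t\downarrow0$. By continuity, the values of $\lambda_t$ on any interval $(0,t_0)$ fill an interval.

A limit of maximizers has the form $c'/\sqrt m$, where $c'$ is a projection of rank $m$. The matrix $\Sigma_0^{1/2}c'\Sigma_0^{1/2}$ lies in $\mathcal F$, is positive semidefinite, and has rank at most $m$. It must vanish, so $c'=c$. Thus all maximizers are near $c/\sqrt m$ for small $t$.

**Step 2: critical points.** Regard $\Theta(z,U_0)$ as a function on the product of the unit spheres of $\mathbb R^p$ and $\mathcal L_{\Sigma_t\oplus I}$. Take $t$ so small that $\lambda_t^{-2}$ is not an integer. We claim that every critical point with value $\lambda=\lambda_t$ is supported in the core.

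At such a point, $Y=U_0/\lambda$ satisfies $Yz=z$ and $P(zz^\top)=\lambda^2Y$. In particular $\operatorname{tr}Y=\|Y\|^2=\lambda^{-2}$. Put $R=Y-Y^2$. For a matrix $t'$ as in Lemma 1(3), pair $zz^\top-\lambda^2Y$ with $t'+t'^\top$ and with $t'Y+Yt'^\top$. This shows that $R$ is orthogonal to all members with zero core block.

We show by downward induction that $R$ vanishes on every layer. Suppose that it vanishes on the layers after $l$. Let $R_l$ and $Y_l$ be the leading blocks through layer $l$, and let $c_l$ be the projection onto that layer. Since $RY=YR$, we have $R_l^2=R_l(Y_l-Y_l^2)$. By Definition 2, the last block column of $Y_l-Y_l^2$ consists of an element of $\mathcal V_l$ above a scalar matrix. So $\operatorname{tr}(R_l^2c_l)=0$, which completes the induction.

Consequently $Y=Y_0+\Pi$, where $Y_0$ is supported in the core, $\Pi$ is a projection and $Y_0\Pi=0$. Put $y=\operatorname{tr}Y_0=\|Y_0\|^2$. It is positive because $\lambda^{-2}=y+\operatorname{rank}\Pi$ is not an integer. For the core block $Y_{11}=Y_0+\Pi_{11}$, the Cauchy–Schwarz inequality gives
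$$(\operatorname{tr}Y_{11})^2\le(y+\|\Pi_{11}\|^2)(y+\operatorname{rank}\Pi)=\|Y_{11}\|^2\lambda^{-2}.$$
Let $z_1$ be the core part of $z$. The projection of $z_1z_1^\top$ onto $\mathcal F_{\Sigma_t}$ is $\lambda^2Y_{11}$. It has trace $\|z_1\|^2$ and, by the definition of $\lambda_t$, norm at most $\lambda\|z_1\|^2$. This is the reverse inequality. Equality forces $\Pi_{11}$ to have $\operatorname{rank}\Pi$ eigenvalues equal to one. So $Y$, and with it $z=Yz$, is supported in the core.

**Step 3: local form.** For $A$ near $c/\sqrt m$, the eigenvalue $\lambda(A)$ has multiplicity exactly $m$ and is analytic. Its spectral projection $c(A)$ equals $OcO^\top$, where $O\in\mathfrak A(\mathcal F)$ is the orthogonal polar factor of $c(A)c+(I-c(A))(I-c)$. Note that $O\mathcal W=\mathcal W$.

Near the critical set, use the coordinates
$$U_0\propto\begin{pmatrix}A&Ov\\ (Ov)^\top&B\end{pmatrix},\qquad z\propto\begin{pmatrix}O(z_0+\zeta_1)\\ \zeta_2\end{pmatrix}.$$
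Here $\|A\|=1$, $z_0$ is a unit vector in the range of $c$, and $c\zeta_1=0$. With $x=(\zeta_1,B,v,\zeta_2)$, we get $\Theta=\lambda(A)+\Theta_2+O(\|x\|^3)$, where
$$\Theta_2=-\zeta_1^\top\{\lambda(A)I-O^\top AO\}\zeta_1-\tfrac12\lambda(A)\|B\|^2+\big[2z_0^\top v\zeta_2-\lambda(A)(\|v\|^2+\|\zeta_2\|^2)\big].$$
The first two terms are negative definite. The trilinear form $z_0^\top v\zeta_2$ does not depend on $A$ or $t$, and it has finitely many critical values on the product of its unit spheres. If $\lambda_t$ avoids them, then near the critical set
$$\|x\|\,\|\nabla_x\Theta\|+\|\nabla_{z_0}\Theta\|\ge C^{-1}\|x\|^2.\tag{2}$$

Integrate $e^{i\xi\{\Theta-\lambda(A)\}}$ over $(z_0,x)$, with a nonnegative cutoff in $(A,x)$ that equals one near the critical set. Substitute $x=\epsilon x'$ with $\epsilon=\xi^{-1/2}$. By (2), each integration by parts gains a factor $\|x'\|^{-2}$. Derivatives in $(\epsilon,A)$ lose only fixed powers of $\|x'\|$. The integral therefore equals $\epsilon^{\dim x}b(\epsilon,A)$, with $b$ smooth up to $\epsilon=0$.

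Up to a constant phase and a factor that is positive at the maximizers, $b(0,A)$ equals $\Gamma(\lambda(A))$, where
$$\Gamma(\lambda)=\int\exp\big[i\{2z_0^\top v\zeta_2-\lambda(\|v\|^2+\|\zeta_2\|^2)\}\big]\,dv\,d\zeta_2\,dz_0 .$$
This function is holomorphic for $\operatorname{Im}\lambda<0$ and is nonzero far down the imaginary axis. The same integration by parts shows that it extends continuously to positive noncritical $\lambda$. By Schwarz reflection, it vanishes on no interval of such values.

**Step 4: contradiction.** The law of $\Theta$ does not depend on $\Sigma$. It has a smooth density outside a finite set, namely the critical values for one fixed $\Sigma$. Choose a small $t$ such that $\lambda_t$ avoids both finite sets and $\Gamma(\lambda_t)\ne0$.

Localize the law of $\Theta$ near $\lambda_t$. Its Fourier transform decreases rapidly. By Step 2, so does the contribution from outside a neighborhood of the critical set. Let $b_N$ be the Taylor polynomial of $b$ of degree $4N$ in $\epsilon$. It follows that
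$$f(\xi)=\int e^{-i\xi\{\lambda_t-\lambda(A)\}}\,b_N(\xi^{-1/2},A)\,dA=O(\xi^{-2N}),\qquad\xi\to+\infty.$$

Since $\lambda(A)\le\lambda_t$, the function $f$ is bounded and holomorphic on $\{\operatorname{Im}\xi\le0,\ |\xi|\ge1\}$. The Phragmén–Lindelöf principle in the variable $\log\xi$ gives $f(-i\sigma)=O(\sigma^{-N})$ as $\sigma\to\infty$.

But $f(-i\sigma)$ is a Laplace integral that concentrates on the maximizers. There $b(0,A)$ is nonzero and has constant argument. Hence $|f(-i\sigma)|\ge C^{-1}\sigma^{-d}$. Taking $N>d$ gives a contradiction. ∎

### A.3 Degenerate points of the information form

Let $\mathcal F$ be adapted. Let $\mathcal F_0=\{Y:Y\oplus0\in\mathcal F\}$, which contains $I_q$. Let $\mathcal V$ be the space of upper right blocks of members of $\mathcal F$. For $v\in\mathcal V$, there is a unique $Y(v)\perp\mathcal F_0$ with
$$H_v=\begin{pmatrix}Y(v)&v\\ v^\top&0\end{pmatrix}\in\mathcal F.$$
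Choose a basis of $\mathcal V$ with $2\langle v_a,v_b\rangle=\delta_{ab}$ and $\langle Y(v_a),Y(v_b)\rangle=\theta_a\delta_{ab}$. Let $\{X_i\}$ consist of an orthonormal basis of $\mathcal F_0$, the matrix $c/\sqrt m$, and the $H_{v_a}$.

For invertible $\Sigma\in\mathcal F$, put $g_\Sigma(X,X')=\operatorname{tr}(\Sigma^{-1}X\Sigma^{-1}X')$, and let $\mathcal K_\Sigma$ be the radical of this form on $\mathcal F$. At $\Sigma=I_q\oplus sI_m$ the basis $\{X_i\}$ is orthogonal, with diagonal values $1$, $s^{-2}$ and $\theta_a+1/s$ respectively.

Write $J=I_q\oplus(-I_m)$, $g=g_J$ and $\mathcal K=\mathcal K_J$. Thus $\mathcal K$ is spanned by the $H_{v_a}$ with $\theta_a=1$. By Lemma 2(2), we may define $b(X)$ and $\gamma(X)$ by $X_{22}=b(X)I$ and $(XJX)_{22}=\gamma(X)I$. For $q\times m$ matrices $w$ and $v$, put
$$u=\begin{pmatrix}w\\ I_m\end{pmatrix},\qquad\tilde u=Ju,\qquad\bar v=\begin{pmatrix}v\\0\end{pmatrix}.$$

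**Lemma 5 (cancellation of poles).**

1. If $X\in\mathcal F$ and $JX$ is nilpotent, then $(JX)^3=0$ and $\gamma(X)\ge0$. If also $X\neq0$ and $\gamma(X)=0$, then $X$ is a multiple of some $uu^\top$ with $w^\top w=I$.
2. If $\mathcal K\ne0$, there is a single $w$ with $w^\top w=I$ such that each $H_v\in\mathcal K$ equals $u\odot\bar v$ and satisfies $w^\top v=0$. In particular, $JH_v$ is nilpotent and $H_vJH_v=\gamma(H_v)uu^\top$.
3. For this $w$,
$$\sum_{X_i\notin\mathcal K}\frac{\operatorname{tr}(\tilde u^\top X_iJX_i\tilde u)}{g(X_i,X_i)}=0.\tag{3}$$

*Proof.* **Step 1: spectra.** By Lemma 2(2), a rotation of the first $q$ coordinates splits any $X\in\mathcal F$ into a symmetric matrix $Y_0$ and $m$ copies of
$$\begin{pmatrix}\operatorname{diag}(y_1,\dots,y_j)&\omega\\ \omega^\top&b\end{pmatrix},\qquad y_1<\dots<y_j,\quad\omega_i>0.$$
On each copy, $JX$ has characteristic polynomial
$$\Big\{\lambda+b+\sum_i\frac{\omega_i^2}{\lambda-y_i}\Big\}\prod_i(\lambda-y_i).$$
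This has a root strictly between consecutive $y_i$. So $JX$ has at most one distinct pair $\zeta,\bar\zeta$ of nonreal eigenvalues.

If $JX$ is nilpotent and nonzero, then $Y_0=0$ and $j\in\{1,2\}$.

- For $j=1$, we get $b=y_1$ and $\omega_1=|y_1|$. So $X=b\,uu^\top$ and $\gamma=0$.
- For $j=2$, we get $y_1<0<y_2$, $b=y_1+y_2$ and $\omega_i^2=|y_i|^3/(y_2-y_1)$. So $\gamma=-y_1y_2>0$.

This proves (1). If moreover $b=0$, then $j=2$, $y_1=-y_2$ and $\omega_1=\omega_2$. In that case $X=u\odot\bar v$ with $v=X_{12}$ and $w=X_{11}v/\gamma$, and we have $w^\top w=I$ and $w^\top v=0$.

**Step 2: leading poles.** Compute $\iota_1,\iota_2,\iota_3$ for $\mathcal L$ at $I_q\oplus sI_m\oplus I$, $s>0$. Use the transformed and normalized $X_i$, together with a fixed basis for the layers. The results are rational functions of $\sqrt s$. They are constant by (E), so they have no poles at $s=-1$.

Each summation index that belongs to $\mathcal K$ contributes one factor $(1+1/s)^{-1}$. Put $N_a=JH_{v_a}$ for these indices, and let $N$ be a standard Gaussian combination of the $N_a$. The leading Laurent coefficients give
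$$\sum_{a,b}\operatorname{tr}(N_a^2N_b^2)=0,\qquad\sum_{a,b,l}\{\operatorname{tr}(N_aN_bN_l)\}^2=0,\qquad\mathrm E\operatorname{tr}N^4=0.$$
The second identity gives $\operatorname{tr}N^3=0$. Also $\operatorname{tr}N=\operatorname{tr}N^2=0$, because $\mathcal K$ is the radical.

If all eigenvalues of $N$ are real, then $N$ is nilpotent. Otherwise
$$\operatorname{tr}N^4=\operatorname{tr}\{N^2(N-\zeta I)(N-\bar\zeta I)\}=\sum_{\lambda\ \text{real}}\lambda^2|\lambda-\zeta|^2\ge0.$$
Thus $\operatorname{tr}N^4$ vanishes identically, and all real eigenvalues are zero. Then $\operatorname{tr}N=\operatorname{tr}N^2=0$ excludes a nonreal pair. So $N$ is always nilpotent.

By Step 1, $H_{v_a}=u_a\odot\bar v_a$, and $\operatorname{tr}(N_a^2N_b^2)$ is a positive multiple of $\|w_a^\top w_b-I\|^2$. The first identity shows that all $w_a$ coincide. This proves (2).

**Step 3: the simple pole.** Let $Q$ be the sum of the squares of an orthonormal basis of the transformed core. By Lemma 1(1), $\iota_1=\|Q+C\|^2$ plus a constant. Here $C=\frac12\sum vv^\top$, summed over an orthonormal basis of $\mathcal W$. Each member of $\mathcal F$ acts symmetrically on $\mathcal W$, so it commutes with $C$.

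It follows that $N_a^2C$ is nilpotent, and so $\operatorname{tr}(QC)$ has no pole at $s=-1$.

The basis elements belonging to $\mathcal K$ are $u_s\odot\bar v_a$, where $u_s=(1+s)^{-1/2}\binom{\sqrt s\,w}{I}$ has orthonormal columns and $u_s^\top\bar v_a=0$. Hence the terms of $\|Q\|^2$ with both indices in $\mathcal K$ do not depend on $s$. The residue of the mixed terms is a nonzero multiple of the left side of (3). ∎

Let $k+1$ be the maximum of $\dim(\mathcal F\Sigma^{-1}c')$ over all atoms $c'$ and all $\Sigma\in\mathcal F_+$. This number is invariant under congruence. We call an adapted structure *maximal* if $\dim\mathcal V=k$. By Lemmas 2 and 4, the core is congruent to a maximal one.

**Lemma 6 (a second atom).** Suppose that $\mathcal F$ is maximal and $\max_a\theta_a=1$. Then the matrix $u$ of Lemma 5(2) satisfies $uu^\top\in\mathcal F$.

*Proof.* Let $\Omega\subset\mathcal F$ be the open set where $\Sigma_{11}$ is positive definite and its Schur complement, which is scalar, is negative. Each $\Sigma\in\Omega$ is carried to $J$ by a block triangular congruence that keeps the structure adapted. So Lemma 5 applies throughout $\Omega$.

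Let $\phi=-\log|\det|$ on $\mathcal F$, so that $\nabla^2\phi(\Sigma)=g_\Sigma$. For $\Sigma\in\Omega$ and $0\ne H\in\mathcal K_\Sigma$, Lemma 5(2) gives
$$\det(\Sigma+tH)\equiv\det\Sigma,\qquad\nabla^3\phi(H,H,H)=0,\qquad\nabla^3\phi(c,H,H)<0.\tag{4}$$

**Step 1: reduction to a generic point.** Normalize at $\Sigma\in\mathcal F_+$ near $I$ instead of at $I$. By maximality $\dim\mathcal V$ stays constant, so the $\theta_a$ are the eigenvalues of a symmetric matrix that is analytic in $\Sigma$. On a dense open set, the largest one has locally constant multiplicity.

There, the points $s=-1/\max_a\theta_a$ of the lines $\Sigma+\mathbb Rc$ form locally an analytic hypersurface $Z\subset\Omega$, on which $\kappa=\dim\mathcal K_\Sigma\ge1$ is constant. The assertion that $H\Sigma^{-1}H\in\mathcal F$ for some unit $H\in\mathcal K_\Sigma$ passes to limits. We may therefore assume that $J\in Z$.

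**Step 2: the fibers of $\nabla\phi$.** Let $H$ be a nonvanishing section of the radical over $Z$. Differentiating along $X\in TZ$ gives
$$g_\Sigma(\partial_XH,\cdot)=-\nabla^3\phi(X,H,\cdot).$$
Pairing with $H$ and using (4), we find $TZ=\ker\nabla^3\phi(H,H,\cdot)$, and hence $H\in TZ$. So $\nabla\phi|_Z$ has constant rank. Its local fiber $\mathcal E$ through $J$ has tangent spaces $\mathcal K_\Sigma$.

Let $\mathcal X\subset\mathcal F$ be the annihilator of the tangent space of the image at $\nabla\phi(J)$. It has dimension $\kappa+1$ and contains $\mathcal K_\Sigma$ for every $\Sigma\in\mathcal E$. Thus $\mathcal E$ is a hypersurface in $J+\mathcal X$.

By (4), $\partial_HH\notin\mathcal K_\Sigma$. So $\mathcal E$ is not flat, and its tangent lines cover an open subset of $J+\mathcal X$. The determinant is constant on $\mathcal E$ and on these lines, and hence on $J+\mathcal X$. Therefore $JX$ is nilpotent for all $X\in\mathcal X$. By Lemma 5(1),
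$$(J+X)^{-1}=J-JXJ+JXJXJ.$$

Each coordinate of $\nabla\phi(J+X)-\nabla\phi(J)$ thus has degree at most two and vanishes on the same nonflat hypersurface. These coordinates are therefore proportional. Evaluating at $c$ gives
$$\nabla\phi(J+X)=\nabla\phi(J)+\{\gamma(X)-b(X)\}\eta,\qquad X\in\mathcal X,\tag{5}$$
for a fixed nonzero functional $\eta$.

Suppose that $\gamma$ vanishes at a nonzero point of $\mathcal X$. By Lemma 5(1), some $u'u'^\top$ with $w'^\top w'=I$ lies in $\mathcal X$. For $0\neq H\in\mathcal K$, the term linear in $t$ in $\operatorname{tr}\{J(H+tu'u'^\top)\}^3=0$ gives $u^\top Ju'=0$. So $u'=u$, and the lemma follows. It remains to rule out that $\gamma$ is positive definite on $\mathcal X$.

**Step 3: the center.** Assume that it is. Let $X_*$ minimize $\gamma-b$ on $\mathcal X$, and put $\Sigma_*=J+X_*$. On the segment from $J$ to $\Sigma_*$, the lower right block of the inverse is $(-1+\gamma-b)I$, which is negative. So the upper left block stays nonsingular, and $\Sigma_*\in\Omega$. By (5),
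$$\nabla\phi(\Sigma_*+x)=\nabla\phi(\Sigma_*)+\gamma(x)\eta,\qquad x\in\mathcal X.\tag{6}$$

In particular $\mathcal X\subset\mathcal K_{\Sigma_*}$. By Lemma 5(2) at $\Sigma_*$, the gradient maps all of $\Sigma_*+\mathcal K_{\Sigma_*}$ into a line. This affine space contains $J$, so $\kappa\ge\dim\mathcal K_{\Sigma_*}-1$. Hence $\mathcal K_{\Sigma_*}=\mathcal X$.

Choose a complement $\mathcal X'$ of $\mathcal X$ that contains $c$. For small $x\in\mathcal X$, $s$ and $t$, let $\Phi(x,s,t)$ be the critical value near $x'=0$ of
$$x'\in\mathcal X'\ \mapsto\ \phi(\Sigma_*+x+x')-\big\{\nabla\phi(\Sigma_*)+s\eta+t\,g_{\Sigma_*}(c,\cdot)\big\}(x+x').$$
It is analytic by the implicit function theorem, and $\nabla_x^2\Phi$ is a Schur complement of $\nabla^2\phi$. A null vector of $\nabla_x^2\Phi$ corresponds to a radical vector $H$. The third derivative of $\Phi$ along it is $\nabla^3\phi(H,H,H)$. So (4) gives two facts:

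- (i) The third derivative of $\Phi$ vanishes along every null vector of $\nabla_x^2\Phi$.
- (ii) The form $\chi=-\partial_t\nabla_x^2\Phi(0)=-\nabla^3\phi(c,\cdot,\cdot)$ is positive definite on $\mathcal X$.

**Step 4: contradiction.** The function $\Phi(x,s,0)$ is not constant in $x$. Otherwise, by (6), the radical would have dimension at least $\kappa+1$ on an open subset of $\Sigma_*+\mathcal X$, and hence at $J$. Write
$$\Phi(x,s,0)-\Phi(0,s,0)=s^a\Psi(x,s),\qquad a\ge0,\quad\Psi(\cdot,0)\not\equiv0.$$
By (6), $\nabla_x\Psi(x,\gamma(x))=0$. So the lowest-order term $\Psi_j$ of $\Psi(\cdot,0)$ has degree $j\ge3$.

Let $x_0$ maximize $|\Psi_j|$ on the unit sphere of $\chi$. Relative to $\chi$, it is an eigenvector of $\nabla^2\Psi_j(x_0)$ with eigenvalue $\tau_0=j(j-1)\Psi_j(x_0)$. The second-order condition bounds the other eigenvalues, divided by $\Psi_j(x_0)$, above by $j$. So $\tau_0$ is simple. Also $\nabla^3\Psi_j(x_0)(x_0,x_0,x_0)\ne0$.

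Take $x=\epsilon x_0$, $s=\epsilon^j$ and $t=s^a\epsilon^{j-2}\tau$. As $\epsilon\downarrow0$, locally uniformly in $\tau$,
$$\frac{\nabla_x^2\Phi}{s^a\epsilon^{j-2}}\to\nabla^2\Psi_j(x_0)-\tau\chi,\qquad\frac{\nabla_x^3\Phi}{s^a\epsilon^{j-3}}\to\nabla^3\Psi_j(x_0).$$
The limiting determinant changes sign at $\tau_0$. So for small $\epsilon$ there is a $\tau$ near $\tau_0$ at which $\nabla_x^2\Phi$ has a null vector near $x_0$. The third derivative along that vector is nonzero, which contradicts (i). ∎

### A.4 Splitting off a layer

**Lemma 7 (descent).** The core $\mathcal F$ is congruent to an extension.

*Proof.* Take $\mathcal F$ maximal. We may assume that $\mathcal V\ne0$, since otherwise it is already an extension.

**Step 1: choice of the atom.** Let $P_0$ be the projection of $\mathbb S^q$ onto $\mathcal F_0^\perp$. For $w\in\mathcal V$, put
$$\theta(w)=\max\{\|Y(v)-P_0(w\odot v)\|^2:\ v\in\mathcal V,\ 2\|v\|^2=1\}.$$
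Let $\mathcal A=\{w\in\mathcal V:Y(w)=P_0(ww^\top)\}$, the set of $w$ with $uu^\top\in\mathcal F$. For $w\in\mathcal A$, congruence by $\begin{pmatrix}I&-w\\0&I\end{pmatrix}$ gives a maximal structure with the same $\mathcal F_0$ and $\mathcal V$. It replaces $Y(v)$ by $Y(v)-P_0(w\odot v)$.

The function $\theta$ is invariant and coercive modulo $\mathcal N=\{w\in\mathcal V:w\odot\mathcal V\subset\mathcal F_0\}$. The set
$$\mathcal A+\mathcal N=\{w\in\mathcal V:Y(w)-P_0(ww^\top)\in Y(\mathcal N)\}$$
is closed. So $\theta$ attains its minimum on $\mathcal A$, and we may assume that it does so at $0$.

Suppose that $\theta(0)>0$. Rescale the last $m$ coordinates so that $\theta(0)=\max_a\theta_a=1$. Lemmas 5 and 6 then supply $w\in\mathcal A$ with $w^\top w=I$. We shall prove that $\theta(w)<1$, which is a contradiction.

Write each $X\in\mathcal F$ uniquely as
$$X=u\odot\bar v+b\,uu^\top+Y\oplus0,\qquad v\in\mathcal V,$$
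and put $\alpha=v^\top w$. Then $P_0Y=Y(v)-P_0(w\odot v)$, and the symmetric part of $\alpha$ is scalar. Since $u^\top Ju=0$,
$$X\tilde u=u\alpha+\overline{Yw},\qquad\text{and}\qquad g(X,X)=\|Y\|^2+2\operatorname{tr}\alpha^2\ \text{ if }Yw=0.\tag{7}$$
The matrix $J$ has coordinates $v=w$, $b=-1$ and $Y=I-ww^\top$.

**Step 2: a maximal nonnegative subspace.** Put $\kappa=\dim\mathcal K$ and $u^{(s)}=\binom{sw}{I}$, which is proportional to $(I\oplus sI)^{-1}u$. Since $uu^\top$ is an atom, for $s>0$ we have $\dim(\mathcal Fu^{(s)})\le k+1$. By Lemma 2(2), $u^{(s)\top}Xu^{(s)}$ is scalar for all $X\in\mathcal F$. Both statements are polynomial in $s$, so they hold for every $s$.

For $H_v\in\mathcal K$ we have $H_vu^{(s)}=(1+s)\bar v$. Letting $s\to-1$ shows that $\mathcal F\tilde u$ and these $\bar v$ together span at most $k+1$ dimensions. They are orthogonal, because $2\langle\bar v,X\tilde u\rangle=g(H_v,X)=0$. So $\dim(\mathcal F\tilde u)\le k+1-\kappa$.

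Since $J\tilde u=u$, the space $\mathcal P=\{X\in\mathcal F:X\tilde u\in\mathbb Ru\}$ has codimension at most $k-\kappa$. It contains $\mathcal K$, $J$ and $uu^\top$, and $g\ge0$ on it by (7). The negative index of $g$ is $k-\kappa$, the number of $\theta_a$ below one. Hence $\mathcal P$ is a maximal nonnegative subspace, of codimension $k-\kappa$.

Its $g$-orthogonal space $\mathcal P^\circ$ therefore has dimension $k$, and $g\le0$ on $\mathcal P^\circ$. Every null vector of $\mathcal P^\circ$ lies in $\mathcal P$, so it has $Y=0$ and $\alpha=0$.

**Step 3: use of the residue.** By Step 2 with $s=-1$, we have $w^\top Yw=e(X)I$, where $m\,e(X)=g(uu^\top,X)$. By (7),
$$\operatorname{tr}(\tilde u^\top XJX\tilde u)=\|(I-ww^\top)Yw\|^2+e(X)\{m\,e(X)+2\operatorname{tr}\alpha\}.$$

A functional $f$ vanishing on $\mathcal K$ has the form $g(X_f,\cdot)$. For two such functionals,
$$\sum_{X_i\notin\mathcal K}\frac{f(X_i)f'(X_i)}{g(X_i,X_i)}=f'(X_f).$$
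The last term of the previous display thus contributes nothing to (3), because $e$ and $\alpha$ vanish at $uu^\top$.

So (3) reads $\sum_fg(X_f,X_f)=0$, where $f$ runs over the entries of $(I-ww^\top)Yw$. These functionals vanish on $\mathcal P$, so $X_f\in\mathcal P^\circ$. Each $X_f$ is therefore null, and hence $g$-orthogonal to $\mathcal P^\circ$. Also $e$ vanishes on $\mathcal P^\circ$. We conclude that $Yw=0$ on $\mathcal P^\circ$.

**Step 4: the inequality.** Take $X=X_1+\beta J$ with $X_1\in\mathcal P^\circ$. Write $\alpha(X_1)=aI+\omega$ with $\omega$ skew-symmetric, and let $Y_1$ be the $Y$-coordinate of $X_1$. By (7),
$$g(X_1,X_1)=\|Y_1\|^2+2ma^2-2\|\omega\|^2.$$
Since $I_q\in\mathcal F_0$ and $Y_1w=0$, the coordinates of $X$ satisfy
$$\|P_0Y\|^2\le\|Y_1-\beta ww^\top\|^2=\|Y_1\|^2+m\beta^2,\qquad\|v\|^2\ge\|v^\top w\|^2=m(a+\beta)^2+\|\omega\|^2.$$
Combining these gives
$$2\|v\|^2-\|P_0Y\|^2\ \ge\ -g(X_1,X_1)+m(\beta+2a)^2\ \ge\ 0.$$

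If the middle expression is zero, then $X_1$ is null. In that case $Y_1=0$, $a=0$ and $\beta=0$, so $Y=0$. This has two consequences.

- If $v\ne0$, then $\|P_0Y\|^2<2\|v\|^2$.
- If $v=0$ and $b=0$, then $X=0$.

The space $\mathcal P^\circ+\mathbb RJ$ has dimension $k+1$, so it maps onto $\mathcal V\times\mathbb R$ under $X\mapsto(v,b)$. Every $v\in\mathcal V$ therefore occurs, and $\theta(w)<1$. This contradiction shows that $Y(v)\equiv0$.

**Step 5: the module condition.** For $x\in\mathcal V$ and small $\epsilon\ne0$, apply the definition of $k$ to $c$ and $\Sigma=I+\epsilon H_x$. It gives
$$\dim\mathcal F\binom{-\epsilon x}{I}\le k+1.$$
The images of $c$ and the $H_v$ already span $k+1$ dimensions, and their upper blocks lie in $\mathcal V$. Hence $Ax\in\mathcal V$ for all $A\in\mathcal F_0$. Together with Lemma 2(2), this shows that $\mathcal F$ is the extension of $\mathcal F_0$ by $(\mathcal V,m)$. ∎

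### A.5 Proofs of the theorems

*Proof of Theorem 1.* Lemma 1(4) gives (d)⇒(c). Equivariance of $\widehat\Sigma$ gives (c)⇒(b), and (b)⇒(a) is trivial.

Normalize so that $I\in\mathcal L$. If (E) holds, regard $\mathcal L$ as a tower without layers. Lemmas 7 and 1(2) reduce the order of the core until it is empty. So (E) implies (d). For $M=1$, Lemma 3 now gives (a)⇒(d) and the last assertion.

For general $h$, $G$ has the null law of $z^\top(I_h\otimes\widehat\Sigma)^{-1}z$ with $z\sim N(0,I_h\otimes\Sigma)$. When $h$ divides $\nu$, this is the one-population statistic of the structure $I_h\otimes\mathcal L$ with $\nu/h$ degrees of freedom. The limits in the proof of Lemma 3 exist along all $\nu$, by the same expansions, and are identified along these multiples.

So either two null laws differ for all large $\nu$, or $I_h\otimes\mathcal L$ satisfies (E) and is recursive. In the second case, Lemma 1(4) gives a transitive group inside $\mathfrak A(I_h\otimes\mathcal L)=I_h\otimes\mathfrak A(\mathcal L)$. Then $\mathcal L$ is homogeneous, and it is recursive by the case $M=1$. ∎

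*Proof of Theorem 2.* Represent $\nu S$ and $W_0$ by $\nu$ and $h$ independent centered observations. The likelihood factors according to (1).

Each new observation almost surely lowers the nullity of the design map on $\mathcal V_l$, until the nullity is zero. So every regression has full rank and a positive residual sum of squares $R_l$. This gives existence and uniqueness, with $\det\widehat\Sigma=\prod_l\{R_l/(m_l\nu)\}^{m_l}$. Equivariance makes $G$ exact.

Let $R_l'$ be the residual sum of squares from all $\nu+h$ observations. Then $\Lambda^{2/n}=\prod_l(R_l/R_l')^{m_l}$. Given the earlier layers, $R_l/\psi_l$ and $(R_l'-R_l)/\psi_l$ are independent chi-squared variables with $m_l\nu-k_l$ and $m_lh$ degrees of freedom. These conditional laws are fixed, so the ratios are independent across $l$. ∎

*Proof of Theorem 3.* Put $\Xi=\Sigma^{-1/2}\widetilde\Sigma\Sigma^{-1/2}$ and $D=\Xi^{-1}-I$. The matrix $\Xi$ is the image of $\Sigma^{-1/2}S\Sigma^{-1/2}$ under the projection onto $\mathcal L_\Sigma$ with kernel $\Sigma^{-1/2}\mathcal L^\perp\Sigma^{-1/2}$. Hence $\sqrt{\nu/2}\,(\Xi-I)$ converges, with all moments, to $U+U'$. Here $U'$ is centered Gaussian, is independent of $U$, and vanishes exactly when this projection is orthogonal.

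Let $f(\tau)=\mathrm E\det(I+\tau D)^{-h/2}$, with the expectation restricted to positive definite $\Xi$. As in Lemma 3, the Laplace transform of $\widetilde G$ determines $f''(1/2)$, up to an exponentially small error. Since $D(I+D/2)^{-1}=2(I-\Xi)(I+\Xi)^{-1}$ and $\det(I+D/2)\ge2^{-p}$, uniform integrability gives
$$\nu f''(1/2)\to h\big(d+\mathrm E\|U'\|^2\big)+\tfrac12h^2\big\{p+\mathrm E(\operatorname{tr}U')^2\big\}.$$

At $\Sigma=I$ we have $U'=0$. Exactness therefore forces $U'=0$ for all $\Sigma$. Then $\Sigma^{-1/2}\mathcal L^\perp\Sigma^{-1/2}$ is orthogonal to $I$, so $\Sigma^{-1}\in\mathcal L$. Expanding $(I+\epsilon X)^{-1}$ gives $X^2\in\mathcal L$.

Conversely, let $\mathcal L$ be a Jordan algebra. The self-adjoint map $X\mapsto\Sigma^{1/2}X\Sigma^{1/2}$ preserves $\mathcal L$, so it commutes with the orthogonal projection onto $\mathcal L$. Hence $\widetilde G$ is exact. ∎
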